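# Smallest Directed Spanning Trees with a Color Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges of a rooted directed graph with $n$ vertices and $m$ edges have real costs, and an arbitrary subset of them is red. We want a cheapest directed spanning tree with exactly $q$ red edges. A deterministic algorithm is given that runs in time $2^{O(\sqrt n\log^2 n)}$.

If the number of red edges is prescribed only modulo $M$, the time is $m^{O(M)}$. Similar bounds hold for several simultaneous congruences and for a short list of forbidden values. The algorithms only add and compare costs.

These results come from an exchange property of directed spanning trees. Every tree either admits many improving exchanges that can be combined freely, or is produced by Edmonds' algorithm with few corrections. We do not obtain a polynomial bound for an exact red count.

**Key Words.** directed spanning tree, arborescence, color constraint, congruence constraint, swap, matroid intersection, subexponential algorithm.

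## 1. Introduction.

Gabow and Tarjan [GT] showed that requiring exactly $q$ red elements adds little to the time needed to find a smallest matroid base. They also treated one problem involving three matroids: directed spanning trees in which the root has prescribed degree. There the edges of one color all leave the root, and the optimum cost is convex in $q$.

This paper allows any coloring. Convexity then fails. Take a root $r$ and vertices $x,y$, with red edges $(r,x),(x,y)$ and green edges $(r,y),(y,x)$. Let the edges leaving $r$ cost 1 and the others 0. The optimum costs for 0, 1 and 2 red edges are 1, 2 and 1.Determinants decide whether a tree with $q$ red edges exists, and they find a smallest one when costs are integers written in unary [BP]. Eisenbrand, Rohwedder and Węgrzycki [ERW] note that these algebraic methods do not handle general costs. For general costs the best bound we know in the literature is $2^n n^{O(1)}$, from dynamic programming over vertex sets.

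Congruence constraints with general costs are tractable on a single matroid; see Liu, Oki and Xu [LOX]. For two matroids given by oracles, even a parity constraint requires exponentially many queries [HIMOS]. So the structure of directed trees must be used. The closest result for such trees that we know is due to Bérczi, Csaplár and Yamaguchi [BCY]: the $k$-th smallest tree cost becomes the optimum when at most $2(k-1)$ suitable edges are required. That result concerns the values of the cost function itself, while our constraints are unrelated to cost. The plan of guessing a few elements and then solving an unconstrained problem also appears in work on congruence constraints for submodular functions [NSZ].

Section 2 restates Edmonds' algorithm so that its choices can be made by any rule.

Section 3 steers the algorithm toward a given tree $T$, correcting it whenever a choice is unsafe. Each correction yields an exchange for $T$. We show that at least one eighth of these exchanges can be made in every combination.

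Section 4 draws the consequences. One congruence modulo $M$ takes time $m^{O(M)}$, and $d$ of them take time $m^{O(dM\log M)}$. Forbidding $k$ values of a sum takes time $m^{O(k)}$.

Section 5 treats the exact count. An on-line rule adjusts Lagrange multipliers after corrections, and $O(\sqrt n\log n)$ corrections suffice. This gives time $2^{O(\sqrt n\log^2 n)}$, for all $q$ at once. The natural goal is a polynomial algorithm, and we fall short of it.

## 2. Preliminaries.

The graph has root $r$ and $m\ge2$ edges. It may have parallel edges. We assume that there are no loops, that no edge has head $r$, and that every vertex is reachable from $r$.

A *tree* is an acyclic edge set in which every vertex except $r$ is the head of exactly one edge. The tail of that edge is the *parent* of the vertex. We traverse paths and cycles from child to parent. A vertex counts as its own ancestor and descendant. Logarithms are to base 2.

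We write $c(X)$ for the cost of an edge set $X$. Add $\epsilon^i$ to the cost of the $i$-th edge, for sufficiently small $\epsilon>0$. Then no nontrivial integer combination of costs with coefficients in $[-2n,2n]$ vanishes. The perturbation is symbolic: a tie in the original costs is decided by the first nonzero coefficient. From now on costs are perturbed.

**Definition 2.1.** A *swap* for a tree $T$ is a pair $\sigma=(Y,X)$ of nonempty sets such that $Y\subseteq T$, $X\cap T=\emptyset$, and $T-Y+X$ is a tree. It *changes* the heads of the edges of $Y$. Its *size* is $|Y|$ and its *cost* is $c(\sigma)=c(X)-c(Y)$. A set of swaps is *independent* if its members change disjoint vertex sets and executing any subset of them gives a tree.

The algorithm of Chu and Liu [CL] and Edmonds [E] builds a laminar family of vertex sets, which we call *nodes*. Initially the nodes are the single vertices. The maximal nodes are *current*. An edge *enters* node $u$ if it has not been deleted, its head is in $u$, and its tail is not.

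A current node other than $\{r\}$ is *open* until an entering edge $s_u$ has been selected for it. We use two operations on an open node $u$.

- *select*$(u,f)$: Set $s_u=f$. If the selected edges now form a cycle of current nodes, make the union of these nodes a new open node. They are its *children*.
- *fix*$(u,e)$: Delete all edges entering $u$ except $e$, and do *select*$(u,e)$. Node $u$ is then *fixed*.

Following selected edges from a current node leads to an open node or to $\{r\}$. This is the *leader* of the node. An edge entering an open node $u$ is *internal* if the current node containing its tail has leader $u$, and *external* otherwise. Thus selecting an edge creates a node exactly when the edge is internal.

For an edge $g$ entering $u$ define the *expansion* $X(u,g)$. If $u$ is a single vertex it is $\{g\}$. Otherwise let $g$ enter the child $w$ of $u$, and put
$$X(u,g)=X(w,g)\ \cup\bigcup_{w'\ne w}X(w',s_{w'}),$$
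where $w'$ ranges over the other children.

Two facts follow by induction. First, $X(u,g)$ gives each vertex of $u$ one parent, and the path from any such vertex leaves $u$ through $g$. Second, on any node $w\subseteq u$ it restricts to an expansion of $w$. In particular, a path in $X(u,g)$ never returns to a node it has left.

When no node is open, the *output* is the union of the sets $X(u,s_u)$ over the current nodes other than $\{r\}$. It is a tree.

Our procedures are deterministic once they are given a list of *hints*. A hint consists of a step number and $O(1)$ vertices, edges and bits. Trying every list of at most $h$ hints takes $m^{O(h)}$ runs. A run that cannot proceed is abandoned.

## 3. The General Algorithm.

Fix a tree $T$. Ancestors and descendants always refer to $T$. The algorithm does not know $T$; we use it to show that a short list of hints exists.

In the runs we study, exactly one edge $e_u$ of $T$ enters each node $u\ne\{r\}$. Its head is $\operatorname{top}(u)$, and $u$ is a connected part of $T$. A node is *below* a disjoint node $u$ if its top descends from $\operatorname{top}(u)$. By connectedness, it is enough that one of its vertices does.

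An edge entering $u$ is *safe* if it is $e_u$ or its tail descends from $\operatorname{top}(u)$. A node with a safe selected edge is *regular* if $s_u=e_u$, and *backward* otherwise.

**Lemma 3.1.** Suppose only safe edges are selected and no edge of $T$ is deleted.

(a) Exactly one edge $e_u$ of $T$ enters each node $u\neq\{r\}$. The edges of $T$ with heads in $u$ form $X(u,e_u)$.

(b) A node with children has exactly one backward child, and that child contains its top.

(c) The leader of a backward current node is an open node below it.

(d) If $u$ is open and no open node is below it, every current node below $u$ has leader $u$.

(e) The output is $T$.

*Proof.* Use induction on the operations. Let $y$ be a current node below a current node $x$. Whether $y$ is regular or backward, its selected edge leads to $x$ or to a node below $x$. So a walk along selected edges that starts below $x$ stays there until it reaches $x$.

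This proves (d). It also proves (c), because between operations the selected edges of current nodes form no cycle.

Now suppose a selection closes a cycle. Some node $x$ on it is backward, since $T$ is acyclic. All the other nodes of the cycle are below $x$. Hence $x$ is the only backward node, and (a) and (b) hold for the new node.

Finally, if no node is open, (c) shows that all current nodes except $\{r\}$ are regular. Then (a) gives (e). □

Suppose some rule proposes an edge $f$ entering an open node $u$. If $f$ is safe we select it. Otherwise we have a *mistake*, and we do *fix*$(u,e_u)$. Replacing $X(u,e_u)$ by $X(u,f)$ in $T$ gives a tree, because the tail of $f$ does not descend from $\operatorname{top}(u)$. We identify the mistake with this swap.

For a mistake $a$ at node $u_a$ with proposed edge $f_a$, use the following notation:

- $v_a=\operatorname{top}(u_a)$, and $D_a$ is the set of descendants of $v_a$;
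- $y_a$ is the tail of $f_a$;
- $z_a$ is the nearest common ancestor of $v_a$ and $y_a$, which is a proper ancestor of $v_a$;
- $O_a$ consists of the vertices of $u_a$ that lie in no smaller fixed node.

The sets $O_a$ are disjoint. Swap $a$ changes only vertices of $O_a$, since a smaller fixed node has just one entering edge. Fixed nodes are regular, so repeated use of Lemma 3.1(b) gives $v_a\in O_a$.

Call $a$ *simple* if at most one maximal fixed node lies properly inside $u_a$. In a rooted forest, fewer nodes have two or more children than have none. So at least half of the mistakes are simple.

**Lemma 3.2.** Let $w\subseteq u$ be nodes, let $g$ enter $u$, and let $x\in u$ descend from $\operatorname{top}(w)$. The path from $x$ in $X(u,g)$ either misses $w$, or uses only edges of $T$ until it first meets $w$.

*Proof.* Use induction on $u$, the case $u=w$ being trivial. Let $w'$ be the child of $u$ containing $w$.

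Suppose the path is at a descendant of $\operatorname{top}(w)$ in another child $y$. Then $y$ is below $w$, so it is regular by Lemma 3.1(b). If $g$ enters $y$, the path leaves $u$ from $y$ and misses $w$. Otherwise it follows $T$ out of $y$, to another descendant of $\operatorname{top}(w)$.

Thus the path misses $w$ or reaches $w'$ along $T$. In the second case apply induction to $w'$, recalling that the path does not return to $w'$ after leaving it. □

**Lemma 3.3.** A set $A$ of simple mistakes is independent if the following conditions hold.

(i) $z_a\notin O_b$ for all $a,b\in A$.

(ii) The vertices can be ordered so that parents precede children and, for each $a\in A$, $D_a$ is an interval and $y_a$ precedes $v_a$.

*Proof.* The hypotheses pass to subsets. So it suffices to show that executing all of $A$ creates no cycle.

Suppose $Z$ is a cycle. Call $a\in A$ *used* if $Z$ has an edge outside $T$ with head in $O_a$. Some mistake is used. Let $b$ be the used mistake for which $v_b$ comes first.

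No vertex of $Z$ precedes $v_b$. For such a vertex would keep its parent from $T$, which also precedes $v_b$, and so on around $Z$. But $Z$ meets $O_b$.

Next we show that $Z\subseteq D_b$. Suppose an edge of $Z$ leads from $x\in D_b$ out of $D_b$. If it belongs to $T$, it leads to the parent of $v_b$, which was just excluded. Otherwise $x\in O_a$ for a used $a$. The ancestor $v_a$ of $x$ does not precede $v_b$, so $u_a\subseteq D_b$ and the edge is $f_a$. By (ii), $y_a$ then precedes $v_b$, which is again excluded. In particular $f_b\notin Z$.

Within $O_b$, the cycle follows $X(u_b,f_b)$, which leads to $f_b$. So $Z$ must meet a smaller fixed node. Let $w$ be the unique maximal one, and let $D$ be the set of descendants of $\operatorname{top}(w)$. The path $P$ of $T$ from the parent of $\operatorname{top}(w)$ to $v_b$ lies in $O_b$. Consider the edge of $Z$ leading from a vertex $x\in D$.

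*Case 1: $x\in O_b$.* The path from $x$ in $X(u_b,f_b)$ meets $w$, since otherwise $Z$ would contain $f_b$. By Lemma 3.2 the edge belongs to $T$. It stays in $D$.

*Case 2: $x\notin O_b$ and the edge belongs to $T$.* It stays in $D$ unless it is $e_w$. But after $e_w$ the cycle would follow $X(u_b,f_b)$ to $f_b$ without returning to $w$.

*Case 3: $x\notin O_b$ and the edge is outside $T$.* Then $x\in O_a$ for a used $a\ne b$. The ancestor $v_a$ of $x$ is in $D_b$ but not on $P$, so $u_a\subseteq D$. Only $f_a$ could lead out of $D$. If it did, then $y_a\in D_b-D$ would put $z_a$ on $P$, contrary to (i).

Hence $Z\subseteq D$. By Case 1, $b$ is not used, a contradiction. □

**Theorem 3.1 (Exchange Theorem).** Whatever rule proposes the edges, a run with $h$ mistakes has an independent set of at least $h/8$ mistakes.

*Proof.* Keep the simple mistakes. Take a preorder of $T$ and the preorder obtained by reversing every list of children. Since $y_a\notin D_a$, the vertex $y_a$ precedes $v_a$ in at least one of them. So one order satisfies (ii) for at least half of the simple mistakes. Keep these.

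Draw an arrow from $a$ to $b$ if $z_a\in O_b$. Each mistake sends at most one arrow, and $v_b$ is then a proper ancestor of $v_a$. The arrows therefore form a forest. The larger class of a 2-coloring satisfies (i), and Lemma 3.3 applies. □

With Edmonds' rule we get the following procedure.

```
    procedure A;
1.  while some node is open do begin
2.     let u be the first open node;
3.     if a hint for this step names an edge e then fix(u,e)
4.     else select(u,f), where f entering u minimizes c(X(u,f))
    end A;
```

**Corollary 3.1.** For $k\ge1$, a list of trees can be built in time $m^{O(k)}$ that contains every tree not having $k+1$ independent swaps of negative cost.

*Proof.* Let $T$ be such a tree. Give the hint $e_u$ whenever the edge of line 4 is unsafe. Every mistake has negative cost, so by Theorem 3.1 there are at most $8k$ hints. The output is $T$ by Lemma 3.1. A run has at most $2n$ steps and takes polynomial time. □

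## 4. Congruence Constraints.

Let each edge have a *label* in an abelian group $\Gamma$, whose operations take unit time. The label of a tree is the sum of the labels of its edges. The label of a swap is the change it makes in this sum.

**Theorem 4.1.** Let $k\ge1$ be given, and suppose every sequence of $k+1$ elements of $\Gamma$ has a nonempty subsequence with sum zero. Then a smallest tree with a given label can be found, if one exists, in time $m^{O(k)}$.

*Proof.* Suppose the desired tree had $k+1$ independent swaps of negative cost. Some nonempty subset has total label zero. Executing it gives a cheaper tree with the same label. So the desired tree is on the list of Corollary 3.1. □

For $\mathbb Z_M$ we can take $k=M-1$, by considering partial sums. In a finite abelian group whose largest element order is $M$, a sequence with no nonempty zero-sum subsequence has length less than $M(1+\ln(|\Gamma|/M))$ [AGP, Theorem 1.1]. Applying this to $\mathbb Z_M^d$ gives the second part of the next result.

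**Corollary 4.1.** Let $M\ge2$. A smallest tree whose red count has a given residue modulo $M$ can be found in time $m^{O(M)}$. For $d$ linear congruences modulo $M$ the time is $m^{O(dM\log M)}$. □

The same list handles other constraints.

**Theorem 4.2.** For $k\ge1$, a smallest tree satisfying a constraint of either kind below can be found in time $m^{O(k)}$.

(a) Its label, in any abelian group, avoids a given set of $k$ values.

(b) A given polynomial of degree at most $k$, over a field with unit-time operations, is nonzero on its incidence vector.

*Proof.* Suppose the desired tree has independent swaps $\sigma_1,\dots,\sigma_{k+1}$ of negative cost. Every nonempty subset of them gives an infeasible tree.

In (a), two of the $k+1$ nonempty prefixes give the same forbidden label. The swaps between them have total label zero, so they give a feasible tree.

In (b), restrict the polynomial to the cube of subsets. The restriction has degree at most $k$ and is nonzero at exactly one point of $\{0,1\}^{k+1}$. But the multilinear polynomial representing such a function has degree $k+1$.

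So Corollary 3.1 applies in both cases. □

## 5. Trees with Exactly $q$ Red Edges.

Corollary 3.1 is not enough for an exact count. The optimum may have many independent improving swaps that all add red edges. A Lagrange multiplier discourages such swaps, but it must be found without knowing the optimum. Further, swaps that cannot be combined may call for different multipliers.

Keep only the cheapest of any parallel edges of one color, so that $m\le2n^2$. Let $T$ be the smallest tree with $q$ red edges. Put
$$\ell=\lceil\sqrt n/\log n\rceil,\qquad \mu=\ell\,\lceil\log(m+1)\rceil,\qquad N=32000\mu .$$
A swap is *small* if its size is at most $\ell$, and *large* otherwise.

Section 5.1 gives the rule for multipliers. Sections 5.2 and 5.3 give the two phases of the algorithm.

### 5.1. Choosing a Multiplier.

Let $\rho(X)$ be the number of red edges in $X$. For $\sigma=(Y,X)$ put $\rho(\sigma)=\rho(X)-\rho(Y)$, and call $\sigma$ *positive* or *negative* according to the sign of this number.

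A real number $\lambda$ *favors* $\sigma$ if $c(\sigma)\le\lambda\rho(\sigma)$. By the optimality of $T$, a favored swap has $\rho(\sigma)\ne0$.

**Lemma 5.1.** No independent set of small swaps contains $2\ell$ positive and $2\ell$ negative swaps that are all favored by the same $\lambda$.

*Proof.* We use a standard partial-sum argument. Take $2\ell$ of the swaps in turn, choosing a positive one when the running total of $\rho$ is at most zero and a negative one otherwise. The $2\ell+1$ totals, including the initial zero, lie in $\{1-\ell,\dots,\ell\}$. Two are equal.

The swaps between them preserve the red count. Their total cost is at most $\lambda\cdot0$, and it is nonzero by the perturbation. This contradicts the choice of $T$. □

The next lemma removes conflicts while retaining swaps of both signs.

**Lemma 5.2.** Let items be divided into groups of size at most $g$. Suppose each item has at most one *enemy* group, different from its own. Let $P,Q$ be disjoint sets of $K\ge400g$ items each. Then at least $K/80$ items of each set can be retained so that no retained item has an enemy group containing a retained item.

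*Proof.* Choose each group independently with probability $p=1/20$. Retain an item if its group is chosen and its enemy is not.

The number of items of $P$ in chosen groups has mean $pK$ and variance at most $pgK$. It is less than $pK/2$ with probability at most $4g/(pK)\le1/5$. The number of those whose enemy is also chosen has mean at most $p^2K$. It exceeds $pK/4$ with probability at most $1/5$.

The same holds for $Q$. So some choice retains at least $pK/4$ items of each set. □

Let $\Lambda$ consist of 0 and all quotients
$$\frac{c(X)-c(Y)}{\rho(X)-\rho(Y)},$$
where $X,Y$ are edge sets of size at most $\ell$ and the denominator is nonzero. Then $\log|\Lambda|\le2\mu$.

A *learner* runs the weighted majority algorithm of Littlestone and Warmuth [LW] on $\Lambda$. Each member initially has weight 1. The learner's multiplier $\lambda$ is a weighted median: the members on either side of it, counting $\lambda$ itself, have at least half the weight.

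At an open node $u$, the learner *proposes* an entering edge $f$ that minimizes
$$c(X(u,f))-\lambda\rho(X(u,f)).$$
So its multiplier favors any resulting mistake. To *record* a small mistake that it proposed, the learner halves the weight of every member of $\Lambda$ favoring the mistake. A hint naming $e_u$ supplies the information needed for this.

Call a set of swaps *consistent* if no real number favors both $N$ positive and $N$ negative members of the set.

**Lemma 5.3.** If the mistakes recorded by a learner change disjoint vertex sets and are consistent, there are $O(\mu)$ of them.

*Proof.* The recorded mistakes have thresholds $c(\sigma)/\rho(\sigma)$ in $\Lambda$. These are distinct by the perturbation. A positive mistake is favored by the numbers at or above its threshold, and a negative one by those at or below.

Let $\lambda_0$ be the largest member of $\Lambda$ that favors fewer than $N$ positive mistakes. It exists because the least member favors at most one.

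If $\lambda_0$ is the last member of $\Lambda$, it favors at most one negative mistake. Otherwise the next member favors at least $N$ positive mistakes, hence fewer than $N$ negative ones. Then $\lambda_0$ favors at most $N$ negative ones. In either case the final weight of $\lambda_0$ is at least $2^{-2N}$.

Each record halves the weights on at least one whole side of the median. After $h$ records we therefore have
$$2^{-2N}\le(3/4)^h|\Lambda|,$$
which gives $h=O(\mu)$. □

### 5.2. The First Phase.

An open node is *lowest* if no open node is below it. The first phase reduces the number of lowest open nodes.

It uses two learners $L_1,L_2$, one for each of the two preorders in the proof of Theorem 3.1. Write $f_i(u)$ for the proposal of $L_i$ at $u$.

In this phase a mistake is not followed by *fix*. Its node is *frozen* instead: it stays open, and nothing is selected for it until the phase ends. To *charge* a mistake to $L_i$ means to freeze its node and, if the mistake is small, have $L_i$ record it.

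```
    procedure B;
    repeat
1.     if some unfrozen open u has an internal proposal f_i(u) then
          if it is safe then select it else charge it to L_i
2.     else if some unfrozen open u has f_1(u) = f_2(u) then
          if this edge is safe then select it
          else charge it to an L_i such that its tail
             precedes top(u) in preorder i
3.     else if some unfrozen open u is lowest then
          choose i with f_i(u) ≠ e_u, and charge f_i(u) to L_i
4.     else halt
    end B;
```

In line 3 the two proposals are distinct and external. By Lemma 3.1(d), one that differs from $e_u$ is unsafe. So every charge is a mistake.

Lines 1 and 2 take the first eligible node and index. The procedure can thus be run without knowing $T$, given one hint for each charge and one for halting.

**Lemma 5.4.** Procedure B makes $O(\mu+n/\ell)$ charges. When it halts there are $O(\mu+n/\ell)$ lowest open nodes.

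*Proof.* The frozen nodes are disjoint, so at most $n/\ell$ charges are large. At the end every lowest open node is frozen. By Lemma 5.3 it remains to show that the records of each $L_i$ are consistent.

Note that once $u$ is frozen, every other current node with leader $u$ stays current and keeps its selected edge for the rest of the phase.

The subtrees of $T$ rooted at the tops of the nodes frozen in line 3 are disjoint. A later such node has no frozen node below it. Nor can it be below an earlier one, by Lemma 3.1(d) and the preceding note.

Suppose some $\lambda$ favors $N$ positive and $N$ negative records. Let each record be a group by itself. The enemy of $a$ is the record from line 3, if any, whose subtree contains $y_a$. Lemma 5.2 retains at least $2\ell$ records of each sign. We show that they are independent, contradicting Lemma 5.1.

Suppose executing some of them creates a cycle. The cycle uses the edge $f_a$ of at least one executed mistake. After each such edge it follows $T$ from $y_a$ to the next executed node $u_b$, and leaves that node by $f_b$. By the choice of enemies, $b$ does not come from line 3. So all mistakes on the cycle come from lines 1 and 2.

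If $a$ comes from line 2, then $v_b$ is an ancestor of $y_a$, which precedes $v_a$ in preorder $i$.

If $a$ comes from line 1, follow the selected edges from the node of $y_a$ toward $u_a$. Since $y_a\notin D_a$, this walk meets a backward node $x$ before $u_a$. Up to the first such $x$ it visits the same nodes as the path in $T$, and none of them is frozen in this phase. By Lemma 3.1(c), $u_a$ is below $x$. Hence $v_b$ is a proper ancestor of $v_a$.

In both cases $v_b$ strictly precedes $v_a$ in preorder $i$. This cannot hold all the way around a cycle. □

### 5.3. The Second Phase.

Now unfreeze all nodes. From here on mistakes are corrected by *fix*, as in Section 3.

The phase is divided into *stages*. At the start of a stage let $w_1,\dots,w_p$ be the tops of the lowest open nodes. A vertex is *private to $j$* if it is an ancestor of $w_j$ and of no other $w_i$. A node is private to $j$ if its top is. Let $R_j$ be the subtree of $T$ rooted at the highest vertex private to $j$. These subtrees are disjoint.

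A stage has one *round* for each $j$.

```
    procedure C;
1.  while some node is open do begin         comment a stage;
2.     create a new common learner;
3.     for j := 1 to p do begin              comment a round;
4.        u := the open node with top w_j;  L := the common learner;
5.        while u is open and private to j do begin
6.           if the proposal of L at u is safe then select it
7.           else do fix(u,e_u), and have L record the mistake
                if it is small and simple;
8.           if L is the common learner and this round has given it
                μ records then L := a new learner;
9.           u := the leader of the current node containing u
    end end end C;
```

One hint is needed for each mistake, and $O(1)$ hints for each round to mark where it starts and ends.

**Lemma 5.5.** Each stage at least halves the number of lowest open nodes.

*Proof.* Throughout the stage, the top of every open node is an ancestor of some $w_i$. For a node created in round $j$ contains the node just processed, so its top is an ancestor of $w_j$. Such a node absorbs no other open node and is not private to any other index.

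We claim that in round $j$, $u$ is the deepest open node private to $j$, for as long as there is one. It then has no open node below it. The claim holds at line 4. Consider a selection at $u$.

Suppose the edge is internal. The new node contains the path of $T$ from $\operatorname{top}(u)$ to its own top. If it is private to $j$, it is the deepest such open node. If not, no such node remains.

Suppose the edge is external. By Lemma 3.1(d) it is $e_u$. Follow the selected edges from $u$. If the walk meets no backward node, it follows $T$ to the nearest open node above $u$, or to the root, and the claim is preserved.

Otherwise let $x$ be the first backward node. The leader $u'$ is below $x$. It is neither below $u$ nor on the path from $u$ to $x$. So its top is an ancestor of some $w_i$ with $i\ne j$. Neither $u'$ nor $x$ is private to $j$. The round ends, and no open node private to $j$ remains.

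At the end of the stage, then, the top of each open node is an ancestor of at least two of the $w_i$. Different lowest open nodes have disjoint sets of descendants. □

**Lemma 5.6.** The records of each learner in procedure C are consistent.

*Proof.* Suppose some $\lambda$ favors $N$ positive and $N$ negative records.

For a common learner, group the records by round. Each group has size at most $\mu$. The enemy of a record $a$ from round $j$ is the round $i\ne j$, if any, with $y_a\in R_i$. Lemma 5.2 retains $400\mu$ records of each sign. For any other learner the records come from one round, and we simply retain that many of each sign.

Order the vertices as follows. First list, in preorder, the vertices outside the subtrees $R_j$ of the rounds that have retained records. Then list each of these subtrees in a preorder that always visits the child leading to $w_j$ last.

Take a retained record $a$ of round $j$. The vertex $v_a$ is an ancestor of $w_j$ in $R_j$. The vertex $y_a$ is either in the first part of the list or in $R_j-D_a$. In both cases it precedes $v_a$. So condition (ii) of Lemma 3.3 holds.

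Apply Lemma 5.2 again, with groups of size one. The enemy of $a$ is now the record $b$, if any, with $z_a\in O_b$. At least $5\mu\ge2\ell$ records of each sign remain, and they satisfy condition (i). They are simple, so they are independent by Lemma 3.3. This contradicts Lemma 5.1. □

**Theorem 5.1.** For every $q$ for which a tree with exactly $q$ red edges exists, a smallest one can be found deterministically. Apart from reading the input, the total time is $2^{O(\sqrt n\log^2 n)}$. Costs are only added and compared.

*Proof.* With hints derived from $T$, procedures B and C select only safe edges and delete no edge of $T$. So they output $T$. We count the hints.

Lemma 5.4 gives $O(\mu+n/\ell)$ hints for the first phase. By Lemmas 5.4 and 5.5, the second phase has $O(\log n)$ stages and $O(\mu+n/\ell)$ rounds in all.

By Lemmas 5.3 and 5.6, each learner makes $O(\mu)$ records. A round creates its own learner only after giving $\mu$ records to the common one. So each stage has $O(1)$ learners, and the phase has $O(\mu\log n)$ small simple mistakes.

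There are at most $n/\ell$ large mistakes, since the sets $O_a$ are disjoint. At least half of all mistakes are simple. The total number of hints is therefore
$$O(\mu\log n+n/\ell)=O(\sqrt n\log n).$$

Try all lists of this length, and keep the cheapest output for each red count. There are $2^{O(\sqrt n\log^2 n)}$ runs. Each takes time polynomial in $n$ and $|\Lambda|=2^{O(\sqrt n)}$.

Finally, keep each member of $\Lambda$ as a numerator and an integer denominator. Every comparison then tests the sign of an integer combination of costs with coefficients in $[-2n,2n]$. This needs only additions and comparisons. □

## References

[AGP] W. R. Alford, A. Granville and C. Pomerance, "There are infinitely many Carmichael numbers," *Annals of Math.* 139 (1994), pp. 703-722.

[BCY] K. Bérczi, V. Csaplár and Y. Yamaguchi, "A hierarchy of edge-weight symmetries in perfect matchings," arXiv:2604.20009, 2026.

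[BP] F. Barahona and W. R. Pulleyblank, "Exact arborescences, matchings and cycles," *Discrete Applied Math.* 16 (1987), pp. 91-99.

[CL] Y. J. Chu and T. H. Liu, "On the shortest arborescence of a directed graph," *Scientia Sinica* 14 (1965), pp. 1396-1400.

[E] J. Edmonds, "Optimum branchings," *J. Res. Nat. Bur. Standards* 71B (1967), pp. 233-240.

[ERW] F. Eisenbrand, L. Rohwedder and K. Węgrzycki, "Sensitivity, proximity and FPT algorithms for exact matroid problems," arXiv:2404.03747, 2024.

[GT] H. N. Gabow and R. E. Tarjan, "Efficient algorithms for a family of matroid intersection problems," Report CU-CS-214-82, University of Colorado, 1982; *J. Algorithms* 5 (1984), pp. 80-131.

[HIMOS] F. Hörsch, A. Imolay, R. Mizutani, T. Oki and T. Schwarcz, "Problems on group-labeled matroid bases," *Proc. 51st ICALP*, 2024.

[LOX] S. Liu, T. Oki and C. Xu, "Proximity theorem and FPT algorithm for minimum group-labeled matroid bases," arXiv:2610.32798, 2026.

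[LW] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation* 108 (1994), pp. 212-261.

[NSZ] M. Nägele, B. Sudakov and R. Zenklusen, "Submodular minimization under congruency constraints," *Combinatorica* 39 (2019), pp. 1351-1386.
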